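\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf Deciding whether an epidemic on a graph can be cured quickly\\ is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An SIS epidemic spreads on a known graph, and a controller who observes it divides a fixed curing budget among the nodes. We determine how hard it is to tell fast extinction from slow extinction. Fix $\eps\in(0,1)$. Given an undirected, unweighted graph with $n$ nodes, all of them infected, and an integer budget, it is PSPACE-complete to distinguish an optimal expected extinction time of at most $n$ from one of at least $\exp(n^{1-\eps})$. The hard instances have degrees that are unbounded but at most $n^{\eps}$, and a budget asymptotically equal to the CutWidth. It follows that, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither fast nor slow extinction can be characterized on general graphs by short certificates, such as the curing orders that define the CutWidth.
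\end{abstract}

\section{Introduction}

An SIS epidemic spreads over a network with $n$ nodes and maximum degree $\Delta$. A planner sees which nodes are infected and may divide a total curing rate $r$ among them in any way. The basic question is whether the budget suffices to end the epidemic quickly, or whether the epidemic survives for a very long time under every policy.

Drakopoulos, Ozdaglar, and Tsitsiklis approached this question through the CutWidth $W$ of the graph. In \cite{DOT1} they showed that a budget $r\ge\max\{4W,16\Delta\log_2 n\}$ gives an expected extinction time of $O(n/r)$. In \cite{DOT2} they introduced the resilience of a set of nodes, and derived a lower bound by comparison with a birth-death chain, assuming that $W$ is close to $n\Delta/2$. They left open whether an argument that looks only at instantaneous infection rates can handle general graphs. In \cite{DOT3} they proved an exponential lower bound for bounded degree graphs with linear CutWidth, when $r/W$ is small, and named as their general goal a criterion that separates fast from slow extinction. The CutWidth and the resilience have short certificates. Indeed, in the deterministic problem that defines them, reinfections are of no use after the first step (\cite[Lemma 5]{DOT2}, following \cite{BS}), so it suffices to exhibit an ordering of the nodes.

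We show that no criterion of this kind can cover all graphs and budgets, unless $\mathrm{NP}=\mathrm{PSPACE}$. For every fixed $\eps\in(0,1)$, it is PSPACE-complete to distinguish an optimal expected extinction time of at most $n$ from one of at least $\exp(n^{1-\eps})$. The model is exactly that of \cite{DOT2}, with all nodes initially infected. Two further consequences follow. First, it is PSPACE-hard to approximate the optimal time even within a factor of $\exp(n^{1-\eps})$. Second, unless $\mathrm{PSPACE}=\mathrm{MA}$, there are networks that can be cured in linear time, but not in polynomial time by any policy computed by a circuit of polynomial size. Our instances have $\Delta\le n^\eps$ and $r/W\to1$. We make no claim about bounded degree graphs, or about approximating the required budget within a constant factor.

Algorithmic work on this model has concentrated on finding good curing orders \cite{SKV,Yi}. To our knowledge, the only hardness previously available was the NP-hardness of the associated layout problems \cite{ES,Gav}. PSPACE-hardness is known for other stochastic control problems, including scheduling \cite{Pap} and restless bandits \cite{PT}, and interactive proofs were used in \cite{CFLS} to show that stochastic optimization problems are hard to approximate. Those problems come with precedence constraints, transition matrices, or rewards that a reduction can program. Here every edge transmits in both directions at the same rate, any node can be treated at any time, and the only cost is time. Besides interactive proofs, we borrow three ideas. Complements of sparse graphs come from the classical reductions to layout problems \cite{ES,Gav}. Returning to a target path after each reinfection comes from \cite{DOT1}. Leaving long paths unattended for a limited time is a device from graph searching \cite{BL}.

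Section \ref{sec:model} describes the model and the idea of the proof. Section \ref{sec:graph} builds a graph from a quantified Boolean formula and studies its cuts. Sections \ref{sec:fast} and \ref{sec:slow} bound the extinction time when the formula is true and false, respectively. Section \ref{sec:main} contains the main theorem and its consequences.

\section{The Model}\label{sec:model}

Let $G=(V,\mathcal E)$ be a connected, simple, undirected graph with $n$ nodes. As in \cite{DOT2}, a \emph{bag} is a subset of $V$, and its \emph{cut} $c(A)$ is the number of edges between $A$ and $V\setminus A$. The CutWidth $W$ is the minimum, over orderings of $V$, of the largest cut of an initial segment.

The set $I_t$ of infected nodes starts from $I_0=V$ and evolves in continuous time.
\begin{enumerate}[a)]
\item A healthy node becomes infected at a rate equal to its number of infected neighbors. The total infection rate is therefore $c(I_t)$.
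\item An infected node $v$ becomes healthy at rate $\rho_v(t)\ge0$. A \emph{policy} chooses these rates from the history of the process, subject to $\sum_v\rho_v(t)\le r$.
\end{enumerate}
Let $\tau=\min\{t:I_t=\emptyset\}$, and let $T^*=T^*(G,r)$ be the infimum of $\E[\tau]$ over all policies. After uniformization this is a finite stochastic shortest path problem \cite{BT}, whose Bellman equation is linear in $\rho$. Hence $T^*$ is attained by a stationary policy that, in each state, gives the whole budget to one node (see also \cite[Section 2]{DOT3}). Treating a healthy node amounts to idling.

\subsection{A perspective on the main result}

Suppose that every bag of size $\nu$ has cut at least $p(\nu)$. The birth-death chain with upward rate $p(\nu)$ and downward rate $r$ then gives a lower bound on $T^*$. A policy comes close to this bound only if it keeps $c(I_t)$ close to $p(|I_t|)$. We show that deciding whether this can be done is as hard as evaluating a quantified Boolean formula.

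The basic gadget, a \emph{cell}, is a complete graph with a few edges removed. In a complete graph it does not matter which nodes are infected, so the missing edges alone decide which bags of a given size are best. The controller can remove any node from the infected set, but cannot choose which node enters it. Curing a node is therefore a commitment, and a reinfection is a random draw, which the controller may keep by curing another node instead. These two moves simulate the prover and the verifier of an interactive proof.

The time at stake in one cell is tiny, so we connect many cells in a chain. We then place the chain in parallel with almost $r$ long paths, the \emph{fuses}. The budget can hold back the infection on the fuses, but not while the chain is partly cured. The controller must therefore let the fuses burn, and cross the whole chain before they burn out. Their length is chosen so that this is feasible exactly when the formula is true.

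\section{Graph theoretic preliminaries}\label{sec:graph}

\subsection{From a formula to a cell}

We use the protocol behind $\mathrm{IP}=\mathrm{PSPACE}$ \cite{Shamir}, in the form given by Shen \cite{Shen}.

\begin{proposition}[\cite{Shamir,Shen}]\label{prop:ip}
Let $\psi$ be a closed quantified Boolean formula, let $m$ be at least a certain polynomial in its length, and let $q>m$ be prime. A transcript is a sequence $(g_1,z_1,\dots,g_m,z_m)$, where $g_j$ is a univariate polynomial of degree at most $m$ over $\mathbb F_q$ and $z_j\in\mathbb F_q$. There is an acceptance test for transcripts, running in time polynomial in $m$ and $\log q$, with the following properties.
\begin{enumerate}[(i)]
\item If $\psi$ is true, there is a rule that chooses each $g_j$ from $z_1,\dots,z_{j-1}$ so that the transcript is accepted for all $z_1,\dots,z_m$.
\item If $\psi$ is false, each partial transcript $(g_1,z_1,\dots,g_j)$ determines a set $\mathrm{Bad}_j\subseteq\mathbb F_q$ of size at most $m$, and every accepted transcript has $z_j\in\mathrm{Bad}_j$ for some $j$.
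\end{enumerate}
\end{proposition}

Part (ii) is the usual soundness argument. If $g_j$ differs from the correct polynomial for round $j$, then $\mathrm{Bad}_j$ is the set where the two agree, and otherwise it is empty. Dummy rounds make the number of rounds exactly $m$.

Fix $\eps\in(0,1)$ and $\psi$. We take $m$ even and larger than a constant that depends only on $\eps$. Asymptotic notation refers to $m\to\infty$. Let
\[
L=2m+1,\qquad D=m^5,\qquad q\text{ a prime in }[m^{12},2m^{12}].
\]

For $1\le j\le m+1$, let $X_j$ be a set of Boolean \emph{message variables} that encode the pair $(z_{j-1},g_j)$, with $z_0$ and $g_{m+1}$ omitted. There are $O(m^2\log m)$ message variables. We also introduce a variable $y_{j,z}$ for each $j\le m$ and $z\in\mathbb F_q$. Consider the condition
\begin{equation}\label{eq:cond}
\text{the message variables encode an accepted transcript, and $y_{j,z_j}=1$ for every $j$.}
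\end{equation}
By the standard reduction from circuits, we can construct a CNF formula, with auxiliary variables, such that an assignment of the message and $y$ variables extends to a satisfying assignment if and only if \eqref{eq:cond} holds. We may assume that clauses have at most three literals and that variables have at most three occurrences.

Let $H_0$ be the usual conflict graph of this formula. It consists of cliques, which we call \emph{groups}. Each variable $a$ has a group $\{a^0,a^1\}$, and each clause has a group with one node per literal. Each literal node is also joined to the variable node that falsifies it. The degrees are at most $4$. An independent set that meets every group selects a satisfying assignment, and every satisfying assignment arises in this way. We call the nodes $y^1_{j,z}$ the \emph{tickets} of round $j$.

In each \emph{phase} $i\in\{1,\dots,L\}$, the nodes of $H_0$ are classified as follows.
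\begin{itemize}
\item The groups of $X_j$ are \emph{pending} if $i<2j-1$. The groups of clauses and of auxiliary variables are pending if $i<L$.
\item The tickets of round $j$ are \emph{barred} if $i<2j$.
\item All other nodes are \emph{active}.
\end{itemize}
Let $h_i(v)=-9$ if $v$ is pending, and $h_i(v)=1$ if $v$ is barred. If $v$ is active, let $h_i(v)$ be $-1$ minus twice the number of pending neighbors of $v$. Thus $h_i(v)$ is an odd integer in $[-9,1]$.

We now extend $H_0$ to a graph $H$ with node set $C$ and integer node weights $w$. For $S\subseteq C$, let $e(S)$ be the number of edges of $H$ inside $S$, and let
\[
f(S)=\sum_{v\in S}w(v)+2e(S).
\]
Put $\mu_i=10(m+1-i)$, and $w(v)=h_L(v)+\mu_L$ for $v\in H_0$. We add three kinds of nodes.
\begin{enumerate}[a)]
\item For each $v\in H_0$ and $i<L$, we attach to $v$ exactly $(10+h_i(v)-h_{i+1}(v))/2$ leaves of weight $\mu_i-5$. These are the \emph{timers} of type $i$.
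\item We add isolated nodes of weight $1$ or $-1$, as few as are needed to make $f$ vanish on the set of all nodes introduced so far. Let $s$ be the number of nodes at this point.
\item For each $i\le L$, we add a \emph{block} $B_i$ of $b=s^4$ isolated nodes of weight $\mu_i$.
\end{enumerate}
Since $\sum_i\mu_i=0$, we have $f(C)=0$. Let $N=|C|=Lb+s$. Then $D\le q\le s$ and $N\le 3mb$, and $N$ is polynomial in $m$. All weights and degrees in $H$ are $O(m)$.

\begin{definition}
A set $S\subseteq C$ is \textbf{$i$-legal} if, in phase $i$:
\begin{enumerate}[(i)]
\item it contains all pending nodes and no barred node;
\item its active nodes form an independent set of $H_0$ that meets every group that is not pending;
\item among the nodes outside $H_0$, it contains all those with $w(v)<\mu_i$ and none with $w(v)>\mu_i$.
\end{enumerate}
It is \textbf{legal} if it is $i$-legal for some $i$.
\end{definition}

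An $i$-legal set contains the blocks after $B_i$, avoids the blocks before $B_i$, and meets $B_i$ arbitrarily. Hence it satisfies
\begin{equation}\label{eq:size}
(L-i)b\le |S|\le (L-i+1)b+s.
\end{equation}
Let $\Pi_i$ be the set of pending nodes in phase $i$, and let $n_i$ be the number of groups that are not pending. Define
\[
\theta_i=\sum_{v\notin H_0}\min\{0,w(v)-\mu_i\}-9|\Pi_i|+2e(\Pi_i)-n_i,
\qquad F(\nu)=\max_{i}\,(\theta_i+\mu_i\nu).
\]
Adding or removing a node changes each of $f(S)$, $F(|S|)$, and $f(S)-F(|S|)$ by $O(m)$, hence by at most $D$. We write $u(\nu)$ for the distance from an integer $\nu$ to the nearest multiple of $N$. Since $f(\emptyset)=f(C)=0$, we have $|f(S)|\le Du(|S|)$.

\begin{lemma}\label{lem:cell}
\begin{enumerate}[(i)]
\item For every $S\subseteq C$ we have $f(S)\ge F(|S|)$, with equality if and only if $S$ is legal.
\item For $0\le\nu\le N$ we have $-D(s+u(\nu))\le F(\nu)\le0$.
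\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to show that $f(S)-\mu_i|S|\ge\theta_i$, with equality exactly for $i$-legal sets. A node outside $H_0$ is either isolated, or is a timer, in which case it has one neighbor and $|w(v)-\mu_i|\ge5$. Correcting a violation of condition (iii) therefore strictly lowers $f(S)-\mu_i|S|$.

Once (iii) holds, the timers in $S$ are those of types $i,\dots,L-1$. A node $v\in S\cap H_0$, together with its edges to timers, contributes
\[
w(v)-\mu_i+\sum_{i'=i}^{L-1}\big(10+h_{i'}(v)-h_{i'+1}(v)\big)=h_i(v).
\]
So $f(S)-\mu_i|S|$ equals the first sum in $\theta_i$ plus $\sum_{v\in S\cap H_0}h_i(v)+2e(S\cap H_0)$. Since the degrees in $H_0$ are at most $4$, adding a pending node or removing a barred node strictly lowers this expression.

Once (i) holds as well, the last two terms add up to $-9|\Pi_i|+2e(\Pi_i)-|S'|+2e(S')$, where $S'$ is the set of active nodes of $S$. Removing an endpoint of an edge inside $S'$ strictly lowers this quantity. Finally, an independent $S'$ has at most $n_i$ nodes, with equality exactly when (ii) holds.

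(ii) We have $f(S)\le\sum_{v\in S}(w(v)+\deg_H v)$, and the sum of these terms over $C$ is $f(C)=0$. Averaging over sets of size $\nu$ gives $F(\nu)\le0$. For the lower bound, the blocks contribute nothing to $\theta_L$ or to $f(C)-\mu_1N-\theta_1$, and every other node contributes $O(m)$. Thus $F(0)\ge\theta_L\ge-Ds$ and $F(N)\ge\theta_1+\mu_1N\ge -Ds$. The increments of $F$ are at most $D$ in absolute value, and the bound follows.
\end{proof}

\subsection{A chain of cells and its minimum cuts}

Set
\[
r=m^8N^2,\qquad \Gamma=DN/8,\qquad M=N^{\lceil 20/\eps\rceil}.
\]
Note that $r\le N^3$. A \emph{cell} is a copy of the \emph{complement} of $H$. The \emph{chain} $J$ consists of cells $C_1,\dots,C_M$, arranged from left to right.

For $v\in C$, let $d(v)=D+w(v)+\deg_H v$. Then $D/2\le d(v)\le 2D$ and $\sum_v d(v)=DN$. We join $C_{\alpha-1}$ to $C_\alpha$ by a \emph{link} of $DN=8\Gamma$ edges, in which each node of $C_{\alpha-1}$ has degree $D$ and each $v\in C_\alpha$ has degree $d(v)$. To obtain it, list each $v\in C_\alpha$ consecutively $d(v)$ times, and assign the entries cyclically to the nodes of $C_{\alpha-1}$.

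The chain will be attached to the rest of the graph by two \emph{terminal links}, of $6\Gamma$ edges each. The left one meets each $v\in C_1$ at most $d(v)$ times. The right one meets each node of $C_M$ at most $D$ times.

For a bag $A$, let $\nu(A)=|A\cap J|$ be its \emph{level}, and let $c_J(A)$ be the number of its cut edges with both ends in $J$. Let $\eta(A)$ be the number of terminal edges that would be cut if everything to the left of $J$ were healthy and everything to the right were infected. That is, $\eta(A)$ counts the left terminal edges whose end in $C_1$ is in $A$, and the right terminal edges whose end in $C_M$ is not in $A$. Define
\[
\tilde c(A)=c_J(A)+\tfrac56\,\eta(A).
\]

We call $A\cap J$ \emph{canonical} if it has the form $S\cup C_{\alpha+1}\cup\dots\cup C_M$ with $S\subseteq C_\alpha$. The number of edges of $H$ that leave $S$ is $\sum_{v\in S}\deg_Hv-2e(S)$. Therefore, if $1<\alpha<M$,
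\begin{equation}\label{eq:canon}
\tilde c(A)=c_J(A)+\eta(A)=DN+|S|(N-|S|)+f(S).
\end{equation}
For $\alpha\in\{1,M\}$, the last expression is an upper bound on $c_J(A)+\eta(A)$.

\begin{definition}
The \textbf{profile} $p$ is the $N$-periodic function on the integers given, for $0\le \nu\le N$, by
\[
p(\nu)=\begin{cases}
DN+\nu(N-\nu)+F(\nu),& u(\nu)>8D,\\
DN+(N-9D)\,u(\nu),& u(\nu)\le 8D.
\end{cases}
\]
\end{definition}

By Lemma \ref{lem:cell}(ii), and since $N\ge s^4$ and $D\le s$,
\begin{equation}\label{eq:p}
8\Gamma\le p(\nu)\le N^2/2,\qquad |p(\nu+1)-p(\nu)|\le 2N.
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that $\nu=\nu(A)$ satisfies $N\le\nu\le(M-1)N$. Then $\tilde c(A)\ge p(\nu)$. If equality holds and $u(\nu)>8D$, then $A\cap J$ is canonical and its set $S$ is legal.
\end{lemma}

\begin{proof}
It suffices to consider a set $A\subseteq J$ that minimizes $\tilde c$ among sets of size $\nu$. Let $\nu_\alpha=|A\cap C_\alpha|$ and $u=u(\nu)$, and write
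\[
\tilde c(A)=\sum_\alpha\nu_\alpha(N-\nu_\alpha)+R(A).
\]
The term $R$ accounts for the links and for the missing edges, and it changes by at most $4D$ when a node is added or removed. Call a cell \emph{mixed} if $0<\nu_\alpha<N$.

Suppose first that the number of mixed cells is not one. Consider two mixed cells, if there are any, with counts $a\le a'$. If $a+a'\le N$, we empty the first and add $a$ nodes to the second. This changes $\tilde c$ by at most $-2aa'+8Da$, so minimality gives $a'\le4D$. If $a+a'>N$, the same argument applied to complements gives $N-a\le 4D$. Thus every cell is within $4D$ nodes of being empty or full. Let $\bar A$ be obtained by rounding each cell. Then
\[
\tilde c(A)\ge R(\bar A)+(N-8D)\,|A\triangle\bar A|.
\]
If $\bar A$ is $\emptyset$ or $J$, then $|A\triangle \bar A|\ge N$, and the right side exceeds $N^2/2$. Otherwise, $\bar A$ cuts a link between two cells, and the right side is at least $DN+(N-8D)u$. This is at least $p(\nu)$, and strictly larger if $u>8D$, because $F\le0$.

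Suppose now that exactly one cell is mixed. By the assumption on $\nu$, there are also a full cell and an empty cell. Each link that does not touch the mixed cell is either uncut or entirely cut, where terminal links are treated as in the definition of $\eta$. We distinguish three cases.
\begin{enumerate}[a)]
\item None of these links is cut. Then $A$ is canonical, with $1<\alpha<M$. The claim follows from \eqref{eq:canon}, using Lemma \ref{lem:cell}(i) if $u>8D$, and $f(S)\ge-Du$ otherwise.
\item At least two are cut. Then $R(A)\ge10\Gamma-e(C)>DN$.
\item Exactly one is cut. It joins two cells, since otherwise all unmixed cells would be in the same state. On the side of this link, the mixed cell is adjacent to a full or empty cell. Each node of the mixed cell that is in the opposite state has at least $D/2$ edges to that cell, which is more than its degree in $H$. Hence $R(A)>DN$.
\end{enumerate}
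In the last two cases, $\tilde c(A)>DN+u(N-u)\ge p(\nu)$.
\end{proof}

\subsection{The network}

Let $(\lambda_\nu)$ be the $N$-periodic solution of
\begin{equation}\label{eq:lambda}
\lambda_\nu=1+\frac{p(\nu)}{r}\,\lambda_{\nu+1}.
\end{equation}
By Lemma \ref{lem:periodic} in the Appendix, $1\le\lambda_\nu\le6/5$. Let $U(\nu)=\lambda_1+\dots+\lambda_\nu$, $\Theta=U(N)$, and $T_0=M\Theta/r$. The number $T_0$ is the mean time that the birth-death chain with rates $p(\nu)$ and $r$ takes to go from $MN$ to $0$. The remaining parameters are
\[
K=r-\Gamma,\qquad k=r-7\Gamma,\qquad \kappa=\frac{Mb}{2000\,r},\qquad
\ell=\Big\lceil T_0+\frac{\kappa}{k}\Big\rceil,\qquad \Lambda=100\,rMN.
\]

The graph $G$ consists of a grid $P$ on the left, a grid $Q$ on the right, the chain $J$, and $k$ paths with $\ell$ nodes each, called \emph{fuses}. Each grid has $K$ rows and $\Lambda$ columns. In each of the first $k$ rows, a fuse connects the last node of $P$ to the first node of $Q$. In each of the other $6\Gamma$ rows, the last node of $P$ is the end of one left terminal edge, and the first node of $Q$ is the end of one right terminal edge.

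For fixed $\eps$, the pair $(G,r)$ is computable from $\psi$ in polynomial time. In particular, \eqref{eq:lambda} is a rational linear system of size $N$. The degrees are at most $2N$ in $J$ and at most $4$ elsewhere. We also have
\begin{equation}\label{eq:params}
M\le n\le N^8M,\qquad \kappa\ge N^{16},\qquad k\ell+\kappa\le 2MN.
\end{equation}

\begin{definition}
A bag $A$ is \textbf{forward} if $|Q\cap A|>2rK$ and $|P\setminus A|>2rK$. It is \textbf{backward} if $V\setminus A$ is forward.
\end{definition}

\begin{lemma}\label{lem:net}
\begin{enumerate}[(i)]
\item If $A$ is forward, then $c(A)-c_J(A)\ge k+\eta(A)$.
\item If $A$ is forward or backward, and $N\le\nu(A)\le(M-1)N$, then $c(A)>r$.
\item If $A$ is forward or backward, $\nu(A)<N$, and each grid contains more than $2rK$ nodes of $A$, then $c(A)>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three claims are clear if $c(A)-c_J(A)\ge2r$. Otherwise, fewer than $2r$ columns contain a cut edge. A grid with more than $2rK$ infected nodes then has an entirely infected column, and likewise for healthy nodes.

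(i) There are a healthy column in $P$ and an infected column in $Q$. Each of the $k$ fuse rows has a cut edge between them. Each terminal edge counted by $\eta(A)$, extended along its row to the appropriate column, gives a path that contains a cut edge. All these paths are edge-disjoint.

(ii) Cuts are invariant under complementation, so we may assume that $A$ is forward. By (i), Lemma \ref{lem:chain}, and \eqref{eq:p}, we have $c(A)\ge k+\tilde c(A)\ge k+8\Gamma>r$.

(iii) Suppose that $A$ is forward. The other case is the same, with left and right exchanged. The grid $P$ has both a healthy and an infected column, so it contains at least $K$ cut edges. Let $\eta'$ be the number of right terminal edges whose end in $C_M$ is healthy. Since $Q$ has an infected column, the argument in (i) gives $c(A)\ge K+c_J(A)+\eta'$.

Rounding a cell to its majority state does not increase $c_J+\eta'$. Indeed, if $a\le N/2$ nodes are changed, the complete graph term drops by $a(N-a)$ and the rest changes by at most $4Da$. Since $\nu(A)<M$, some cell is empty. After rounding all cells, some link to its right is therefore entirely cut. Hence $c(A)\ge K+6\Gamma>r$.
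\end{proof}

\section{Linear Upper Bound}\label{sec:fast}

In this section $\psi$ is true. The policy makes repeated \emph{attempts}, each of which starts from $V$ and has three stages. It first cures $P$ and the fuses. It then cures the chain, leaving the fuses unattended. Finally, it cures the fuses again, and then $Q$. If an attempt is aborted, the policy idles until all nodes are infected, which takes expected time at most $n$.

The first and third stages remove one node at a time, using the next lemma.

\begin{lemma}\label{lem:step}
Let $A$ be a bag with $c(A)\le K+1$, at most $6\Gamma$ of whose cut edges have their healthy end in $J$. Start from $A\cup\{v\}$ and treat the nodes of $Z=I_t\setminus A$, giving priority to those in $J$. Stop when $Z=\emptyset$, and abort if
\[
Y=|Z\setminus J|+\tfrac{13}{12}|Z\cap J|
\]
exceeds $m^4N$. The expected duration is at most $5/\Gamma$, and the probability of aborting is at most $2e^{-m/160}$.
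\end{lemma}

\begin{proof}
Infections from $A$ raise $Y$ at a rate of at most $K+1+\Gamma/2=r+1-\Gamma/2$. If $Z\cap J=\emptyset$, the drift of $Y$ is thus at most $1-\Gamma/2+5m^4N$. Otherwise, it is at most $-r/12+3m^4N^2$. Both are at most $-\Gamma/4$, which gives the bound on the duration.

The total jump rate is at most $3r$, and jumps have size at most $13/12$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we see that $e^{\zeta Y}$ is a supermartingale for $\zeta=\Gamma/(20r)$. Since $\zeta m^4N=m/160$, the second bound follows.
\end{proof}

We now describe the second stage, which starts from $J\cup Q$. The infected set is divided into three parts. The \emph{burnt part} consists of $Q$ and the fuse nodes reached from it, and is not treated. The \emph{target} is a canonical set $S\cup C_{\alpha+1}\cup\dots\cup C_M$, where $C_\alpha$ is the \emph{current} cell. The remaining infected nodes form the \emph{backlog} $Z$, and we write $Z'=Z\setminus C_\alpha$.

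If $Z'\neq\emptyset$, we treat its most recently infected node. Otherwise, if $Z\ne\emptyset$, we treat any node of $Z$. If $Z=\emptyset$, we treat the next node of $S$ in the following plan, which starts from $S=C_\alpha$.
\begin{enumerate}[a)]
\item For $i=1,\dots,L$, cure nodes outside the blocks until $S$ is $i$-legal, and then cure the block $B_i$. At the end, cure what remains of $S$ and move to the next cell.
\item When passing to phase $2j-1$, keep the nodes of $X_j$ that encode $z_{j-1}$ and the polynomial $g_j$ prescribed by Proposition \ref{prop:ip}(i). When passing to phase $L$, also keep the auxiliary and clause nodes given by a satisfying extension.
\item While $B_{2j}$ is being cured, the first ticket $y^1_{j,z}$ of the current cell that becomes infected is placed in $S$, rather than in $Z$. Set $z_j=z$, and make $y^0_{j,z}$ the next node of the plan.
\end{enumerate}
Each change of phase requires only removals from $S$. The satisfying extension in b) exists because \eqref{eq:cond} holds by construction. We abort in any of the following events:
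\begin{enumerate}[({A}1)]
\item some block $B_{2j}$ is finished before a ticket arrives;
\item $|Z|$ reaches $D$;
\item the burnt part comes within distance $2D$ of $P$.
\end{enumerate}
By the order of treatment, each node of $Z'$ is joined to the current cell by a path in $Z'$. So the backlog never meets the burnt part, and until the stage ends, each fuse burns as a Poisson process of rate one.

\begin{lemma}\label{lem:dash}
The second stage has expected duration at most $2MN/r$, and is aborted with probability $o(1)$.
\end{lemma}

\begin{proof}
Let $T$ be the time at which the stage is completed or aborted, and let $\nu_t$ be the combined size of the target and the backlog. Then $\nu_t$ decreases at rate $r$ and increases at some rate $\hat c_t$. With $\hat S=S\cup(Z\cap C_\alpha)$, Eq.~\eqref{eq:canon} gives
\begin{equation}\label{eq:chat}
\hat c_t\le DN+|\hat S|(N-|\hat S|)+f(\hat S)+2N|Z'|\le N^2\le r/2.
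\end{equation}
Hence $\E[T]\le 2MN/r$.

While $B_{2j}$ is being cured, $B_L$ is infected, so the first ticket of round $j$ arrives at rate at least $qb$. The probability that $b$ recoveries occur before it is at most $(1+qb/r)^{-b}\le e^{-m^2/18}$. Since $M$ is polynomial in $m$, (A1) has probability $o(1)$. So does (A2), by Lemma \ref{lem:queue} in the Appendix.

To handle (A3), we estimate $x_t=\max\{0,\hat c_t-p(\nu_t)\}$. Call a time \emph{exceptional} if the next node of the plan is outside the blocks, or if $u(|S|)\le 9D$. At all other times $S$ is legal and $u(|\hat S|)>8D$. At such times, \eqref{eq:chat}, \eqref{eq:p}, and Lemma \ref{lem:cell}(i) give
\[
x_t\le D|Z|+4N|Z'|.
\]
At exceptional times the same bound holds with an extra term $O(Ds)$. Indeed, $S$ always differs from a legal set in at most $s$ nodes. Moreover, if $u(|\hat S|)\le8D$, the first three terms in \eqref{eq:chat} exceed $p(|\hat S|)$ by at most $80D^2$.

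In each cell, at most $3s$ planned cures are preceded by exceptional time. From any moment, the expected wait for the next planned cure is at most $2D/r$, because $|Z|<D$. The exceptional times therefore add $O(MD^2s^2/r)$ to $\E\int_0^Tx_t\,dt$. The upward rates of $|Z|$ and $|Z'|$ are at most $N^2$ and $3DN$, respectively. Lemma \ref{lem:queue} now yields
\[
\E\int_0^Tx_t\,dt\le\Big(\frac{2DN^2}{r}+\frac{24DN^2}{r}\Big)\E[T]+O\Big(\frac{MD^2s^2}{r}\Big)
=O\Big(\frac{MN}{m^3r}\Big)=O\Big(\frac{\kappa}{m^2}\Big).
\]

By \eqref{eq:lambda}, the drift of $U(\nu_t)$ is $\lambda_{\nu_t+1}\hat c_t-r\lambda_{\nu_t}\le-r+2x_t$. Since $U(\nu_0)=rT_0$ and $U(\nu_T)\ge0$,
\[
rT\le rT_0+2\int_0^Tx_t\,dt+\mathcal M_T,
\]
where $\mathcal M$ is a martingale with $\E[\mathcal M_T^2]\le 8r\E[T]\le16MN=o(\kappa^2)$. Thus, with probability $1-o(1)$, we have $T\le T_1$, where $T_1=T_0+\kappa/(2r)\le M$.

Recall that $\ell\ge T_0+\kappa/r$. For (A3) to occur by time $T_1$, one of $k$ Poisson variables with mean $T_1$ must exceed its mean by $\kappa/(3r)$. By Chebyshev's inequality, this has probability at most $9kMr^2/\kappa^2=O(r^5/M)=o(1)$.
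\end{proof}

\begin{proposition}\label{prop:fast}
If $\psi$ is true, then $T^*(G,r)\le n$.
\end{proposition}

\begin{proof}
In the first stage we remove $P$ column by column from the left, each column from top to bottom, and then each fuse from the left. In the third stage we remove the burnt part of each fuse from the left, and then $Q$ column by column. All the bags involved satisfy the hypotheses of Lemma \ref{lem:step}. Since $n$ is polynomial in $m$, an attempt is aborted with probability $o(1)$. Its expected duration is at most $10n/\Gamma+2MN/r=o(n)$. Including the waits after aborted attempts, the expected extinction time is $o(n)$.
\end{proof}

\section{Exponential Lower Bound}\label{sec:slow}

In this section $\psi$ is false. Fix an optimal stationary policy that treats one node at a time. We observe the process in discrete \emph{steps}. From a bag $A$, with probability $r/(r+c(A))$ the treated node is made healthy, and otherwise a uniformly chosen cut edge transmits the infection.

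Fix an orientation, forward or backward. A bag is \emph{central} if it has this orientation and its level lies in $[N,(M-1)N]$. For the forward orientation, the \emph{excess} of a central bag is
\[
x(A)=\big[c(A)-c_J(A)-k-\eta(A)\big]+\big[\tilde c(A)-p(\nu(A))\big],
\]
and the \emph{potential} of any bag is
\[
\Psi(A)=|A\setminus J|+\frac kr\,U(\nu(A)).
\]
For the backward orientation, we evaluate $\eta$ and $\tilde c$ at $V\setminus A$, and we replace $p(\nu)$ by $p(-\nu)$, both in $x$ and in the definition of $\lambda$ and $U$. The excess of $A$ is then the forward excess of $V\setminus A$. By Lemma \ref{lem:periodic}, $\Theta$ is unchanged.

By Lemmas \ref{lem:chain} and \ref{lem:net}(i), both brackets are nonnegative. Moreover, $6x(A)$ is an integer, and $c(A)\le2r+x(A)$.

\begin{definition}
A step from a central bag $A$ is \textbf{wasteful} if $x(A)>0$, or if the treated node is not in $A\cap J$.
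\end{definition}

\begin{lemma}\label{lem:drift}
In a step from a central bag, the expected change of $\Psi$ is nonnegative. It is at least $1/(20r)$ if the step is wasteful.
\end{lemma}

\begin{proof}
Let $\omega_\nu=k\lambda_\nu/r$. By \eqref{eq:lambda}, $r\omega_\nu=k+p(\nu)\omega_{\nu+1}$. We have $\omega_\nu\le6/5$ and
\[
r\omega_\nu\ge(r-7\Gamma)(1+8\Gamma/r)\ge r+1.
\]
At level $\nu$, every infection raises $\Psi$ by at least $1$, and an infection inside $J$ raises it by $\omega_{\nu+1}$. The sum of these increments over the cut edges is at least
\[
\omega_{\nu+1}c_J+(c-c_J)\ \ge\ k+[c-c_J-k-\eta]+\omega_{\nu+1}\tilde c\ \ge\ r\omega_\nu+x.
\]
A recovery lowers $\Psi$ by $\omega_\nu$ if the treated node is in $A\cap J$, and by at most $1$ otherwise. The expected change is therefore at least $x/(3r+x)$ in the first case, and at least $(x+1)/(3r+x)$ in the second. A positive excess is at least $1/6$, and the claim follows.
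\end{proof}

The next lemma is the only place where we use the assumption that $\psi$ is false.

\begin{lemma}\label{lem:waste}
Start from a central bag of level $(M-1)N$. The probability of reaching level $N$ through central bags, with fewer than $Mb/8$ wasteful steps, is at most $e^{-M/10}$.
\end{lemma}

\begin{proof}
The first visits to the levels $(M-1)N,(M-2)N,\dots,N$ delimit $M-2$ \emph{epochs}. An epoch is \emph{cheap} if it is completed through central bags, with fewer than $b/2$ wasteful steps. We show that, given the past, an epoch is cheap with probability at most $1/2$. The event in the lemma requires at least $3M/4-2$ cheap epochs, so the result will follow from Hoeffding's inequality.

In a step that is not wasteful, the level falls with probability at least $1/3$. It rises with probability at most $(c_J+12\Gamma)/r\le N^2/r$. If a cheap epoch lasts more than $10N$ steps, the conditional means of its first $10N$ level changes thus add up to at most $-2N$, while the actual changes add up to more than $-N$. By Azuma's inequality, this has probability $o(1)$. We may therefore restrict attention to the first $10N$ steps. For any node specified at a stopping time, the probability that it becomes infected in the remainder of these steps is at most
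\begin{equation}\label{eq:named}
10N\cdot 2N/r=20m^{-8}.
\end{equation}

Consider first the forward orientation. For each phase $i$, there are at least $b/2$ levels in the epoch whose residue modulo $N$ lies strictly between $(L-i)b+s+8D$ and $(L-i+1)b-8D$. In a cheap epoch, the first visit to one of these levels has zero excess. Let $\sigma_i$ be the earliest such first visit. These are stopping times, and $\sigma_1<\dots<\sigma_L$. By Lemma \ref{lem:chain} and \eqref{eq:size}, the infected part of the chain at time $\sigma_i$ is canonical, and its set $S$ is $i$-legal. The cell containing $S$ is determined by the epoch.

By \eqref{eq:named}, except with probability $O(m^{-6}\log m)$, no message node of this cell becomes infected during these steps. At time $\sigma_{2j-1}$, each variable in $X_1,\dots,X_j$ has exactly one infected node, so it keeps its value until $\sigma_L$. The values at time $\sigma_{2j-1}$ determine the set $\mathrm{Bad}_j$, which we take to be empty if they do not encode a partial transcript. At that time all tickets of round $j$ are barred, hence healthy.

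At time $\sigma_L$, condition \eqref{eq:cond} holds. By Proposition \ref{prop:ip}(ii), there is a round $j$ for which a ticket $y^1_{j,z}$ with $z\in \mathrm{Bad}_j$ is infected. This ticket became infected after $\sigma_{2j-1}$. By \eqref{eq:named}, the probability of this event is at most $m^2\cdot20m^{-8}$. So the epoch is cheap with probability $o(1)$.

For the backward orientation, we define the times $\sigma_i$ in the same way, using the healthy nodes of the chain. Now $\sigma_L<\dots<\sigma_1$, and the \emph{healthy} part of the cell is $i$-legal at time $\sigma_i$. At time $\sigma_L$ some ticket of round $1$ is healthy, and we specify one. At time $\sigma_1$ all these tickets are infected. By \eqref{eq:named}, the epoch is again cheap with probability $o(1)$.
\end{proof}

\begin{proposition}\label{prop:slow}
If $\psi$ is false, then $T^*(G,r)\ge\exp(n^{1-\eps})$.
\end{proposition}

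\begin{proof}
Let $\Phi(A)=|A\setminus J|-|Q|$, and define
\begin{align*}
\mathcal S_1&=\{\Phi>10MN\}\ \cup\ \{\nu>(M-1)N,\ \Phi\ge-\kappa\},\\
\mathcal S_0&=\{\Phi<-10MN\}\ \cup\ \{\nu<N,\ \Phi\le k\ell+\kappa\}.
\end{align*}
These sets are disjoint, no single step leads from one to the other, and $V\in\mathcal S_1$ while $\emptyset\in\mathcal S_0$. Let $\mathcal R$ be the set of all remaining bags. Extinction requires a \emph{crossing}, that is, a passage from $\mathcal S_1$ to $\mathcal S_0$ through $\mathcal R$.

We first show that $c(A)>r$ on $\mathcal R$. By \eqref{eq:params}, a bag $A\in\mathcal R$ has between $K\Lambda-12MN$ and $K\Lambda+12MN$ nodes in $P\cup Q$. If $|A\cap Q|\ge|A\cap P|$, then $A$ is forward, and so is every bag within $\Lambda$ steps of it. Otherwise, all these bags are backward. If $N\le \nu(A)\le(M-1)N$, Lemma \ref{lem:net}(ii) applies. If $\nu(A)<N$, then $\Phi(A)>k\ell+\kappa$, so each grid has more than $\kappa>2rK$ infected nodes, and Lemma \ref{lem:net}(iii) applies. If $\nu(A)>(M-1)N$, then $\Phi(A)<-\kappa$, and Lemma \ref{lem:net}(iii) applies to $V\setminus A$. Consequently, in a step from $\mathcal R$, the number of infected nodes increases by at least $1/(3r)$ in expectation.

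Suppose that the process has just entered $\mathcal R$ from a bag $A_1\in\mathcal S_1$. Fix the orientation as above, and consider the next $\Lambda$ steps. Let $\mathcal G$ be the event that both of the following hold.
\begin{enumerate}[a)]
\item The martingale parts of $|A|$ and of $\Psi(A)$ remain within $\kappa/2$ of zero.
\item Every passage from level $(M-1)N$ to level $N$ through central bags, within these steps, contains at least $Mb/8$ wasteful steps.
\end{enumerate}
The martingale increments are at most $3$. We apply the maximal form of Azuma's inequality, and Lemma \ref{lem:waste} at each possible starting step. The probability that $\mathcal G$ fails is at most
\[
4\exp\Big(-\frac{\kappa^2}{72\Lambda}\Big)+\Lambda e^{-M/10}\le \pi,\qquad\text{where }\pi=5e^{-M/N^{10}}.
\]

We claim that on $\mathcal G$ the process leaves $\mathcal R$ by returning to $\mathcal S_1$. By a), over any $h$ consecutive steps taken from $\mathcal R$ in this period, $|A|$ increases by at least $h/(3r)-\kappa$. The sizes of bags in $\mathcal R$ differ by at most $21MN$, so the process leaves $\mathcal R$ within $\Lambda$ steps. Suppose that it does so at a bag $A_0\in\mathcal S_0$. Then $|A_0|\ge|A_1|-1-\kappa$, which rules out both $\Phi(A_1)>10MN$ and $\Phi(A_0)<-10MN$. Therefore,
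\[
\nu(A_1)>(M-1)N,\quad\Phi(A_1)\ge-\kappa,\qquad \nu(A_0)<N,\quad\Phi(A_0)\le k\ell+\kappa.
\]

Let $A''$ be the first bag of level $N$ in the crossing, and let $A'$ be the last bag of level $(M-1)N$ before it. All bags from $A'$ to $A''$ are central. Since $|A|$ never drops by more than $\kappa$ after entering $\mathcal R$, we have $\Phi(A')\ge-2\kappa$ and $\Phi(A'')\le k\ell+2\kappa$. The definition of $\ell$ then gives
\[
\Psi(A'')-\Psi(A')\le k\ell+4\kappa-\frac kr(M-2)\Theta\le5\kappa+k+2\Theta\le6\kappa.
\]
On the other hand, a), b), and Lemma \ref{lem:drift} give
\[
\Psi(A'')-\Psi(A')\ge\frac{Mb}{160r}-\kappa>11\kappa.
\]
This contradiction proves the claim.

A crossing thus begins at any given step with probability at most $\pi$. With probability at least $1/2$, extinction takes more than $1/(2\pi)$ steps. Each step has conditional expected duration at least $1/(r+n^2)$. Using \eqref{eq:params} and $N^{20}\le n^\eps$, we conclude that
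\[
T^*\ge\frac1{4\pi(r+n^2)}\ge \exp(M/N^{11})\ge\exp(n/N^{19})\ge\exp(n^{1-\eps}).\qedhere
\]
\end{proof}

\section{The Complexity of Optimal Curing}\label{sec:main}

Fix $\eps\in(0,1)$. An \emph{instance} consists of a connected simple graph $G$, with all nodes infected, and a positive integer $r$. We assume that $n$ is large enough that $\exp(n^{1-\eps})>6n$. The instance is \emph{fast} if $T^*\le n$, and \emph{slow} if $T^*\ge\exp(n^{1-\eps})$.

\begin{theorem}\label{thm:main}
For every fixed $\eps\in(0,1)$, distinguishing fast instances from slow instances is PSPACE-complete. That is, it can be done in polynomial space, and it is PSPACE-hard under polynomial-time many-one reductions. It remains PSPACE-hard for instances with $\Delta\le n^\eps$, $r\le n^\eps$, and $|W-r|\le\eps r$.
\end{theorem}

\begin{proof}
Deciding whether a quantified Boolean formula is true is PSPACE-complete, so hardness follows from Propositions \ref{prop:fast} and \ref{prop:slow}. In the constructed instances, $\Delta$ and $r$ are at most $N^3\le n^\eps$. Ordering the nodes as $P$, the fuses, $C_1,\dots,C_M$, $Q$ gives $W\le r+N^2$. Every ordering has an initial segment that contains half of $P$, and the column argument of Lemma \ref{lem:net} shows that its cut is at least $K$. Hence $|W-r|\le N^2=m^{-8}r$.

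We turn to membership. If $r\ge2n^2$, then $|I_t|$ can be given a drift of at most $-r/2$, and the instance is fast. Otherwise, uniformize the process at rate $\Upsilon=r+n^2$. Let $\pi_h$ be the largest probability of extinction within $h$ uniformized steps, starting from $V$. By repeating an optimal $h$-step policy, and waiting for all nodes to become infected after each failure, we obtain
\begin{equation}\label{eq:restart}
T^*\le (h/\Upsilon+n)/\pi_h.
\end{equation}
Take $h=2\Upsilon n$. A fast instance has $\pi_h\ge1/2$, by Markov's inequality. A slow instance has $\pi_h<1/2$, by \eqref{eq:restart}. The integer $\Upsilon^h\pi_h$ has polynomially many digits, and depth-first evaluation of the dynamic programming recursion computes it in polynomial space.
\end{proof}

\begin{corollary}
Fix $\eps\in(0,1)$.
\begin{enumerate}[(i)]
\item Approximating $T^*$ within a factor of $\exp(n^{1-\eps})$ is PSPACE-hard.
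\item Unless $\mathrm{NP}=\mathrm{PSPACE}$, no property in NP holds for all fast instances and for no slow instance. The same is true with fast and slow exchanged.
\item Unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$, no polynomial-time algorithm distinguishes fast from slow instances, even if it may query the CutWidth, the resilience of any bag, and the minimum cut among bags of any given size.
\item Unless $\mathrm{MA}=\mathrm{PSPACE}$, for every constant $a$ there are infinitely many fast instances on which every stationary policy that selects the treated node by a Boolean circuit of size at most $n^a$ has $\E[\tau]>n^a$. The circuit may depend arbitrarily on the instance.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:main} with $\eps/2$. Part (ii) follows because PSPACE is closed under complementation. For (iii), each of the three quantities can be computed with an NP oracle. In the case of the resilience, this is because some optimal crusade is monotone after its first step \cite[Lemma 5]{DOT2}.

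Suppose that (iv) fails for some $a$. On an instance produced by the reduction, Merlin sends a circuit. Arthur simulates the corresponding policy for $4\Upsilon n^a$ uniformized steps, and accepts if the epidemic dies out. On all but finitely many fast instances, some circuit is accepted with probability at least $3/4$. On slow instances, \eqref{eq:restart} shows that every circuit is accepted with probability $o(1)$. Hence $\mathrm{PSPACE}\subseteq\mathrm{MA}$.
\end{proof}

\section*{Appendix}

We collect two elementary facts about birth-death processes.

\begin{lemma}\label{lem:periodic}
Let $p$ be $N$-periodic, with $0\le p\le r/6$. Then \eqref{eq:lambda} has a unique $N$-periodic solution, and $1\le\lambda_\nu\le6/5$. The sum $\lambda_1+\dots+\lambda_N$ is unchanged when $p(\nu)$ is replaced by $p(-\nu)$.
\end{lemma}

\begin{proof}
Iterating \eqref{eq:lambda} gives
\[
\lambda_\nu=\sum_{h\ge0}\ \prod_{i=\nu}^{\nu+h-1}\frac{p(i)}r,
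\]
which proves the first statement. When we sum over a period, each interval of integers contributes one product, up to translation by multiples of $N$. Reflection permutes these intervals.
\end{proof}

\begin{lemma}\label{lem:queue}
Let $Y_t$ be a process on the nonnegative integers with $Y_0=0$, and let $T$ be a stopping time with finite mean. Suppose that, before $T$, the process is bounded, increases by one at a rate of at most $a\le r/2$, and decreases by one at rate $r$ whenever it is positive. Then
\[
\E\int_0^TY_t\,dt\le\frac{2a}{r}\,\E[T],\qquad
\mathbb P(Y_T\ge D)\le 2^{-D}\big(1+a\,\E[T]\big).
\]
\end{lemma}

\begin{proof}
The drift of $Y(Y+1)/2$ is at most $a(Y+1)-rY\le a-rY/2$. The drift of $2^Y$ is at most $a$ when $Y=0$, and is nonpositive otherwise. Both bounds follow by optional stopping.
\end{proof}

\end{document}
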